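\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\pt}{\mathbin{\widehat{\otimes}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sa}{\mathrm{sa}}
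\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[On the Wasserstein barycenter in $C^*$-algebras]{On the Wasserstein barycenter in $C^*$-algebras: a characterization of type I}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine the $C^*$-algebras to which the Bures--Wasserstein mean of positive definite matrices extends. A separable unital $C^*$-algebra is of type I if and only if every three of its positive invertible elements have a Wasserstein mean in the algebra. In a type I algebra every probability measure on an order interval has a mean, which is unique even in any larger algebra. This mean is the norm limit of the gradient flows and of the inductive means, so that a no-dice theorem and a Sturm-type strong law of large numbers hold. Every other unital $C^*$-algebra contains a Cantor set of triples whose means, wherever they exist, are uniformly separated. On such an algebra the mean has no Borel selection, and no iteration with norm continuous steps converges to it for all data.
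\end{abstract}

\maketitle

\section{Introduction}

Means of two positive operators are described by the theory of Kubo and Ando \cite{KA}. For more variables, the most successful approach starts from a least squares problem for matrices and then uses its stationary point equation as the definition for operators. The model case is the Karcher mean of $A_1,\dots,A_m$ with weight $\omega=(w_1,\dots,w_m)$, which solves
\[
\sum_{i=1}^m w_i\log\bigl(X^{-1/2}A_iX^{-1/2}\bigr)=0 .
\]
Lawson and Lim \cite{LL} proved that this equation is uniquely solvable for positive invertible operators on a Hilbert space, and asked about general unital $C^*$-algebras. Lim and P\'alfia \cite{LP1} and Lawson \cite{La} showed that every such algebra is closed under the Karcher mean. The mean can also be computed from two-variable means. For matrices this follows from Sturm's law of large numbers \cite{St} and Holbrook's no-dice theorem \cite{Ho}, and operator versions are given in \cite{LP2,LeP}.

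A second least squares mean comes from the Bures--Wasserstein distance
\[
d_W(A,B)=\bigl[\tr(A+B)-2\tr(A^{1/2}BA^{1/2})^{1/2}\bigr]^{1/2}.
\]
It is the covariance of the Wasserstein barycenter of centered Gaussian measures. By results of Agueh and Carlier \cite{AC} and Bhatia, Jain and Lim \cite{BJL}, it is the only positive definite matrix satisfying
\begin{equation}\label{E:W}
X=\sum_{i=1}^m w_i\,(X^{1/2}A_iX^{1/2})^{1/2}.
\end{equation}
Barycenters of trace-class operators are studied in \cite{MPZ,SP}, and dimension-free rates for gradient methods are proved in \cite{ACGS}. These works depend on the trace. The Wasserstein mean is not monotone, so the order methods which remove the trace from the theory of the Karcher mean do not apply to it.

Recently Kim, Mer and P\'alfia \cite{KMP} took up \eqref{E:W} for arbitrary positive invertible operators. They solved it near the identity and observed that the derivative of the associated gradient is strictly positive on the Hilbert--Schmidt class. From this they deduced existence, uniqueness, a no-dice theorem and a strong law in $B(\cH)$. The deduction transfers the spectrum of a map $Z\mapsto\sum_jP_jZP_j$ with $P_j\geq0$ from the Hilbert--Schmidt class to $B(\cH)$. By an example of Magajna \cite[Proposition 3.1]{Ma}, such a transfer is not valid in general. In fact, Proposition \ref{P:two} below shows that the uniqueness assertion of \cite[Theorem 3.16]{KMP} fails. This leaves the question of where the theory proposed in \cite{KMP} holds, which is the Wasserstein form of the question of Lawson and Lim.

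We answer this question in Theorem \ref{T:main}. For separable algebras the answer reads as follows.
\begin{quote}
\emph{A separable unital $C^*$-algebra $\cA$ is of type I if and only if, for all positive invertible $A_1,A_2,A_3\in\cA$, equation \eqref{E:W} has a positive invertible solution in $\cA$.}
\end{quote}
The weight may be fixed arbitrarily, and three cannot be replaced by two. Without separability, type I is equivalent to each of the following: solvability in the algebra generated by the data, existence of a Borel selection of solutions, uniqueness in the bidual, norm convergence of the gradient flow, and the strong law of large numbers. Thus the full theory is available for block Toeplitz operators with continuous symbols and for operators commuting modulo the compacts. On the other hand, the CAR algebra, the irrational rotation algebras and the reduced $C^*$-algebras of nonabelian free groups all contain triples with no mean in the algebra.

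The positive half is proved in Sections \ref{S:I} and \ref{S:LLN}. We use no estimate in the operator norm that is uniform in the data. Instead, we argue by induction over ideals. Existence and convergence modulo an ideal turn out to be open conditions. This allows us to replace a compact error by one of finite rank, and there the Hilbert--Schmidt positivity from \cite{KMP} applies.

The negative half is proved in Section \ref{S:nonI}. We start from a triple with two means over the Cuntz algebra and turn it into a sequence of matrix triples by Voiculescu's theorem on cones \cite{Vo}. The theorems of Glimm \cite{Gl} and Kirchberg \cite{Ki} place this sequence in a subquotient of any algebra not of type I. A rigidity property of \eqref{E:W} then shows that a mean in any larger algebra must reproduce all of the matrix means.

\section{The Wasserstein equation in a \texorpdfstring{$C^*$}{C*}-algebra}

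All $C^*$-algebras, subalgebras and $*$-homomorphisms are unital, and ideals are closed and two-sided. We write $\bP(\cA)$ for the positive invertible elements of $\cA$, and $[a,b]=\{X:aI\leq X\leq bI\}$ for $0<a<b$. The set of positive probability vectors in $\mathbb R^m$ is $\Delta_m$. The set of Radon probability measures concentrated on some order interval $[a,b]$ of $\cA$ is $\mathcal P(\cA)$. On a Hilbert space $\cH$, we denote by $\cK$ the compact operators, by $\|\cdot\|_2$ the Hilbert--Schmidt norm, and by $S^2$ the self-adjoint Hilbert--Schmidt operators.

For $A,X\in\bP(\cA)$, the geometric mean
\[
A\#X^{-1}=A^{1/2}(A^{1/2}XA^{1/2})^{-1/2}A^{1/2}
\]
is the unique $T\in\bP(\cA)$ with $TXT=A$. Put
\[
\Psi_A(X)=I-A\#X^{-1},\qquad \Phi_\mu(X)=\int\Psi_A(X)\,d\mu(A).
\]
These expressions commute with $*$-homomorphisms.

\begin{definition}
Let $\cA\subseteq\cM$ and $\mu\in\mathcal P(\cA)$. A \emph{(Wasserstein) mean of $\mu$ in $\cM$} is an element $X\in\bP(\cM)$ with $\Phi_\mu(X)=0$. Given $\omega\in\Delta_m$, a mean of $\bA=(A_1,\dots,A_m)\in\bP(\cA)^m$ is a mean of $\sum_iw_i\delta_{A_i}$.
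\end{definition}

Congruence by $X^{1/2}$ shows that the means of $\bA$ are the positive invertible solutions of \eqref{E:W}. Equivalently, $X$ is a mean of $\bA$ when there are positive invertible $T_i$ with
\begin{equation}\label{E:config}
\sum_{i=1}^mw_iT_i=I,\qquad A_i=T_iXT_i\quad(1\leq i\leq m).
\end{equation}
For $0\leq h\leq1$ let
\begin{equation}\label{E:diamond}
X\diamond_hA=\bigl(I-h\Psi_A(X)\bigr)X\bigl(I-h\Psi_A(X)\bigr).
\end{equation}
A pair $(A_1,A_2)$ always has the unique mean $A_1\diamond_{w_2}A_2$ \cite{HK}. Indeed, for $m=2$ the $T_i$ in \eqref{E:config} commute, which forces $T_2T_1^{-1}=A_2\#A_1^{-1}$ and $T_1^{-1}=w_1I+w_2(A_2\#A_1^{-1})$. Conversely, these formulas define a solution.

The next two lemmas are essentially Lemmas 3.3, 4.9 and 3.11 of \cite{KMP}, in the form needed here.

\begin{lemma}\label{L:order}
Let $\mu$ be concentrated on $[a,b]$, and let $X,A\in[a,b]$.
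\begin{itemize}
\item[(i)] Every mean of $\mu$ lies in $[a,b]$. In particular $X\diamond_hA\in[a,b]$.
\item[(ii)] $X-h\Phi_\mu(X)\in[a,b]$ for $0\leq h\leq2a$.
\end{itemize}
\end{lemma}

\begin{proof}
Monotonicity of $\#$ gives $\sqrt a\,Y^{-1/2}\leq I-\Phi_\mu(Y)\leq\sqrt b\,Y^{-1/2}$ for every positive invertible $Y$. This implies (i). For $x\in[a,b]$ and $e\in\{a,b\}$ we have
\[
x-h+h\sqrt{e/x}-e=(x-e)\Bigl(1-\frac{h}{\sqrt x(\sqrt x+\sqrt e)}\Bigr),
\]
and the last factor is nonnegative. Functional calculus now gives (ii).
\end{proof}

Set $R_A(s,X)=(X+sA^{-1})^{-1}$ and $d\rho(s)=\pi^{-1}s^{-1/2}ds$ on $(0,\infty)$. From $y^{-1/2}=\int(y+s)^{-1}d\rho(s)$ we obtain
\begin{equation}\label{E:res}
A\#X^{-1}=\int R_A(s,X)\,d\rho(s).
\end{equation}
Let $\cA\subseteq\cM$. The projective tensor product $\cA\pt\cM^{\op}$ is a Banach algebra which acts on $\cM$ by $(P\otimes Q)Z=PZQ$. If $\cM\subseteq B(\cH)$, it also acts contractively on the Hilbert--Schmidt class. For $X\in\bP(\cA)$ and $Y\in\bP(\cM)$ define
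\[
\ell_\mu(X,Y)=\iint R_A(s,X)\otimes R_A(s,Y)\,d\rho(s)\,d\mu(A)\in\cA\pt\cM^{\op}.
\]
On an order interval, $R_A(s,X)$ and each of its derivatives in $(A,X)$ are $O((1+s)^{-1})$. Hence $\Psi_A(X)$ and $\ell_{\delta_A}(X,Y)$ are smooth in all variables, and their derivatives are bounded on order intervals.

\begin{lemma}\label{L:ell}
We have
\begin{equation}\label{E:diff}
\Phi_\mu(X)-\Phi_\mu(Y)=\ell_\mu(X,Y)(X-Y),\qquad D\Phi_\mu(X)Z=\ell_\mu(X,X)Z.
\end{equation}
Suppose that $[a,b]$ carries $\mu$ and contains $X,Y$. Put $c=\frac12a^{1/2}b^{-3/2}$ and $C=\frac12b^{1/2}a^{-3/2}$. Then $c\leq\ell_\mu(X,Y)\leq C$, both in $\cA\otimes_{\min}\cM^{\op}$ and as an operator on the Hilbert--Schmidt class.
\end{lemma}

\begin{proof}
The identities follow from \eqref{E:res} and the resolvent identity. The two tensor factors commute, and each lies between $(b+s/a)^{-1}$ and $(a+s/b)^{-1}$. The squares of these numbers have $\rho$-integrals $c$ and $C$.
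\end{proof}

\section{The Wasserstein mean in type I algebras}\label{S:I}

A $C^*$-algebra is of \emph{type I} if each nonzero quotient $\mathcal Q$ contains a nonzero positive $e$ such that $e\mathcal Qe$ is commutative. This class is closed under subalgebras, quotients and extensions, and the image of every irreducible representation of a type I algebra contains $\cK$ \cite[Chapter 6]{Pe}. We use the following form of induction over ideals.

\begin{lemma}\label{L:ind}
Let $\cA$ be of type I, and let $\cG$ be a set of ideals with $\cA\in\cG$. Assume:
\begin{itemize}
\item[(a)] if the closed union of a chain of ideals is in $\cG$, then so is a member of the chain;
\item[(b)] if $J_1,J_2\in\cG$, then $J_1\cap J_2\in\cG$;
\item[(c)] if $\theta$ is an irreducible representation and $\theta^{-1}(\cK)\in\cG$, then $\ker\theta\in\cG$.
\end{itemize}
Then $\{0\}\in\cG$.
\end{lemma}

\begin{proof}
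Otherwise (a) and Zorn's lemma give a maximal ideal $J$ among those outside $\cG$. By (b), the nonzero algebra $\mathcal Q=\cA/J$ is prime. A nonzero commutative hereditary subalgebra of $\mathcal Q$ is again prime, so it equals $\mathbb Cp$ for a projection $p$.

Take an irreducible representation $\theta$ of $\mathcal Q$ with $\theta(p)\neq0$. If $x\in\ker\theta$, then $px^*xp\in\mathbb Cp\cap\ker\theta$, so $xp=0$. As $\mathcal Q$ is prime, $\theta$ is faithful. Viewed on $\cA$, it has kernel $J$, and $\theta^{-1}(\cK)$ strictly contains $J$. So $\theta^{-1}(\cK)\in\cG$, which contradicts (c).
\end{proof}

We first need an auxiliary linear fact. For commutative $\cA$ it follows from a theorem of Shulman and Turowska \cite[Theorem 4.2]{ST}. It is close in spirit to classical results on symmetric Banach $*$-algebras such as \cite{Le}.

\begin{lemma}\label{L:Wiener}
Let $\cA$ be of type I and let $\cM$ be any $C^*$-algebra. If the image $\iota(x)$ of $x\in\cA\pt\cM$ in $\cA\otimes_{\min}\cM$ is invertible, then $x$ is invertible.
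\end{lemma}

\begin{proof}
For an ideal $J$ let $N_J$ be the closure of the algebraic tensor product $J\odot\cM$ in $\cA\pt\cM$. The quotient by $N_J$ is $(\cA/J)\pt\cM$. Let $\cG$ consist of those $J$ for which $x$ is invertible modulo $N_J$.

Suppose that $1-xy,1-yx\in N_J$, where $J$ is the closed union of a chain. Then both elements have norm less than one modulo $N_{J'}$ for some member $J'$. This gives (a). If $1-xy_j\in N_{J_j}$ for $j=1,2$, then $(1-xy_1)(1-xy_2)\in N_{J_1\cap J_2}$, so $x$ has a right inverse modulo this ideal. Left inverses are found in the same way, and (b) follows.

For (c) we may assume that $\cK\subseteq\cA\subseteq B(\cH)$ and that $x$ has an inverse $y_0$ modulo $N_\cK$. Write $1-xy_0=f_0+e$, where $\|e\|<1$ and $f_0$ is a finite sum of tensors whose first factors have finite rank. Then $y=y_0(1-e)^{-1}$ and $f=f_0(1-e)^{-1}$ satisfy $xy=1-f$. Arguing also on the left, we find $y'$, $f'$ and a finite rank projection $P$ such that, with $p=P\otimes I$,
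\[
xy=1-f,\quad y'x=1-f',\quad pf=f,\quad f'p=f'.
\]
The corner cut out by $p$ is $P\cA P\odot\cM$ in both tensor products. So $g=p\,\iota(x)^{-1}p$ may be regarded as an element of $\cA\pt\cM$. The displayed identities show that $z=y+y'f+f'gf$ has $\iota(z)=\iota(x)^{-1}$. Since $z-y_0\in N_\cK$, both $1-xz$ and $1-zx$ lie in $N_\cK\cap\ker\iota$.

This intersection is zero. Indeed, $\iota$ is injective on the finite rank corners, and each element of $N_\cK$ is the limit of its compressions to them. Thus (c) holds, and Lemma \ref{L:ind} applies.
\end{proof}

\begin{theorem}\label{T:exist}
Let $\cA$ be of type I. Every $\mu\in\mathcal P(\cA)$ has a mean $\Omega(\mu)\in\bP(\cA)$, and this is its only mean in any $C^*$-algebra $\cM\supseteq\cA$. The resulting map $(\omega,\bA)\mapsto\Omega(\omega;\bA)$ is real analytic on $\Delta_m\times\bP(\cA)^m$.
\end{theorem}

\begin{proof}
By Lemmas \ref{L:ell} and \ref{L:Wiener}, $\ell_\mu(X,Y)$ is invertible for all $X\in\bP(\cA)$ and $Y\in\bP(\cM)$. If both are means, \eqref{E:diff} gives $X=Y$. Moreover $D\Phi_\mu(X)$ is invertible on $\cA_{\sa}$ at every point, so the range $\mathcal U=\Phi_\mu(\bP(\cA))$ is open in $\cA_{\sa}$.

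Let $\cG$ be the set of ideals which meet $\mathcal U$. A positive invertible element of a quotient can be lifted by lifting its logarithm. Hence $J\in\cG$ exactly when the image of $\mu$ has a mean in $\cA/J$. Condition (a) holds because $\mathcal U$ is open.

For (b), let $\Phi_\mu(X_j)\in J_j$ for $j=1,2$. By uniqueness in $\cA/(J_1+J_2)$, there are self-adjoint $Z_j\in J_j$ with $\log X_1-\log X_2=Z_1+Z_2$. Then
\[
X=\exp(\log X_1-Z_1)=\exp(\log X_2+Z_2)
\]
agrees with $X_j$ modulo $J_j$. Therefore $\Phi_\mu(X)\in J_1\cap J_2$.

For (c), pass to $\theta(\cA)$, so that $\cK\subseteq\cA\subseteq B(\cH)$ and $\mathcal U$ meets $\cK$. Since $\mathcal U$ is open, some $\Phi_\mu(X_0)$ has finite rank. Choose $[a,b]$ containing $X_0$ and carrying $\mu$, and put
\[
X_{k+1}=X_k-C^{-1}\Phi_\mu(X_k).
\]
As $C^{-1}\leq2a$, these elements stay in $[a,b]$ by Lemma \ref{L:order}. Lemma \ref{L:ell} gives
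\[
\|X_{k+1}-X_k\|_2\leq(1-c/C)^k\,C^{-1}\|\Phi_\mu(X_0)\|_2 .
\]
So $X_k$ converges in norm to a mean in $\cA$, which proves (c).

Lemma \ref{L:ind} now yields $0\in\mathcal U$. Analyticity follows from uniqueness and the analytic implicit function theorem.
\end{proof}

Unique solvability survives small perturbations, even those which destroy the type I property.

\begin{corollary}\label{C:open}
Let $\cM$ be any $C^*$-algebra, and suppose that $\bA\in\bP(\cM)^m$ generates a type I subalgebra. Then every tuple in a norm neighborhood of $\bA$ has exactly one mean in $\cM$.
\end{corollary}

\begin{proof}
Let $X=\Omega(\omega;\bA)$. Since $\ell_\mu(X,X)$ acts invertibly on $\cM$, the implicit function theorem gives $r>0$ such that every tuple near $\bA$ has exactly one mean at distance less than $r$ from $X$. If the assertion fails, there are tuples $\bA_n\to\bA$ with means $Y_n$ such that $\|Y_n-X\|\geq r$. By Lemma \ref{L:order} the $Y_n$ lie in one order interval. They define a second mean of $\bA$ in $\ell^\infty(\cM)/c_0(\cM)$, contrary to Theorem \ref{T:exist}.
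\end{proof}

\section{No-dice theorem and strong law of large numbers}\label{S:LLN}

We treat the Euclidean and the Riemannian gradient together. Fix one of the two fields
\[
G_A(X)=\Psi_A(X)\qquad\text{or}\qquad G_A(X)=X\Psi_A(X)+\Psi_A(X)X,
\]
and put $G_\nu=\int G_A\,d\nu(A)$. In both cases the zeros of $G_\mu$ are the means of $\mu$. For the second field, \eqref{E:diamond} gives
\begin{equation}\label{E:step}
X\diamond_hA=X-hG_A(X)+O(h^2)
\end{equation}
uniformly on order intervals.

Let $\varphi_t$ be the flow of $u'=-G_\mu(u)$. Suppose that $[a,b]$ carries $\mu$ and contains $X$. By Lemma \ref{L:order}, \eqref{E:step} and convexity, $X-hG_\mu(X)$ has distance $O(h^2)$ from $[a,b]$. By the tangency criterion for Lipschitz fields \cite{Mar}, $\varphi_t$ is defined on $[a,b]$ for all $t\geq0$ and leaves it invariant.

\begin{lemma}\label{L:HS}
Let $\cK\subseteq\cA\subseteq B(\cH)$, and let $X\in\cA$ be a mean of a measure $\mu$ on $[a,b]$. There are $M,\gamma>0$, depending only on $a$ and $b$, such that
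\[
\|\varphi_t(X+W)-X\|_2\leq Me^{-\gamma t}\|W\|_2
\]
whenever $W\in S^2$ and $X+W\in[a,b]$.
\end{lemma}

\begin{proof}
Consider $\xi(W)=\Phi_\mu(X+W)=\ell_\mu(X+W,X)W$ on the open convex set of $W\in S^2$ with $X+W\in\bP(\cA)$. This is a smooth map into $S^2$ with self-adjoint derivative. As in \cite[Remark 4.1]{KMP}, it is therefore the gradient of a function $f$ with $f(0)=0$. For $X+W\in[a,b]$, Lemma \ref{L:ell} gives
\[
\tfrac c2\|W\|_2^2\leq f(W)\leq\tfrac C2\|W\|_2^2,\qquad\|\xi(W)\|_2\geq c\|W\|_2 .
\]
By \eqref{E:diff}, $W(t)=\varphi_t(X+W)-X$ solves a linear differential equation with a continuous coefficient in $\cA\pt\cA^{\op}$. Hence it is a $C^1$ curve in $S^2$. With $\kappa=\min\{1,2a\}$ we get
\[
\frac{d}{dt}f(W(t))\leq-\kappa\|\xi(W(t))\|_2^2\leq-\frac{2\kappa c^2}{C}f(W(t)).
\]
The claim follows with $M=(C/c)^{1/2}$ and $\gamma=\kappa c^2/C$.
\end{proof}

From now on, $\mu$ is a Radon probability measure on $[\alpha,\beta]\subset\cA$. We let $\nu_1,\nu_2,\dots$ be positive Radon measures on $[\alpha,\beta]$, with uniformly bounded masses, such that
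\begin{equation}\label{E:equi}
\bar\nu_n:=\frac1n\sum_{j=1}^n\nu_j\longrightarrow\mu\quad\text{weakly}.
\end{equation}
All these measures live on one closed separable set. So the norm $\epsilon_n$ of $\bar\nu_n-\mu$ in the dual of the bounded Lipschitz functions tends to zero \cite[Theorem 11.3.3]{Du}. By the Hahn--Banach theorem, $\epsilon_n$ also controls integrals of bounded Lipschitz functions with values in a Banach space.

The next lemma is the usual comparison between a stochastic approximation and its mean flow; see \cite{Be}. It does not require $\cA$ to be of type I.

\begin{lemma}\label{L:avg}
Let $U$ be an open convex subset of a Banach space $E$. For $A\in[\alpha,\beta]$ let $f_A:U\to E$ be $C^1$, with $f_A(x)$ and $Df_A(x)$ bounded and Lipschitz in $(A,x)$. Put $f_\nu=\int f_A\,d\nu(A)$. Fix an integer $q\geq2$, a number $\eta>0$ and an absolutely summable sequence $(r_n)$ in $E$.

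Consider the solutions of $x'=f_\mu(x)$ on $[0,\log q]$ which keep distance at least $\eta$ from $E\setminus U$. For large $N$, the recursion
\[
x_N=x(0),\qquad x_n=x_{n-1}+\tfrac1nf_{\nu_n}(x_{n-1})+r_n\quad(N<n\leq qN)
\]
stays in $U$, and $\max_n\|x_n-x(\log(n/N))\|\to0$ as $N\to\infty$. Both statements are uniform over these solutions.
\end{lemma}

\begin{proof}
Put $y_n=x(\log(n/N))$, so that $y_n-y_{n-1}=\frac1nf_\mu(y_{n-1})+O(n^{-2})$. The supremum norm and the Lipschitz constant of $g_n=f_{\bar\nu_n}-f_\mu$ are $O(\epsilon_n)$. Since $\frac1n(f_{\nu_n}-f_\mu)=g_n-g_{n-1}+\frac1ng_{n-1}$, for $N<k\leq qN$ we have
\begin{align*}
\sum_{n=N+1}^k\frac{(f_{\nu_n}-f_\mu)(y_{n-1})}{n}
={}&g_k(y_k)-g_N(y_N)\\
&+\sum_{n=N+1}^k\Bigl(g_n(y_{n-1})-g_n(y_n)+\frac{g_{n-1}(y_{n-1})}{n}\Bigr).
\end{align*}
The right side is $O(\sup_{n\geq N}\epsilon_n)$. Let $L$ be a common Lipschitz constant of the $f_{\nu_n}$. As long as the recursion is defined,
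\[
\|x_k-y_k\|\leq\delta_N+\sum_{n=N+1}^k\frac Ln\|x_{n-1}-y_{n-1}\|,
\]
where $\delta_N\to0$ does not depend on the solution. Gr\"onwall's inequality gives $\|x_k-y_k\|\leq q^L\delta_N$. Once this is less than $\eta$, the recursion cannot leave $U$.
\end{proof}

\begin{theorem}\label{T:conv}
Let $\cA$ be of type I and assume \eqref{E:equi}. If $S_n\in[\alpha,\beta]\subset\cA$ satisfy
\begin{equation}\label{E:rec}
S_n=S_{n-1}-\frac1nG_{\nu_n}(S_{n-1})+r_n,\qquad\sum_n\|r_n\|<\infty,
\end{equation}
then $\|S_n-\Omega(\mu)\|\to0$.
\end{theorem}

\begin{proof}
Put $X=\Omega(\mu)$ and $\bT=[\alpha/2,2\beta]$.

\emph{Step 1: a trapping ball.} The derivative $DG_\mu(X)$ is the action of $\ell_\mu(X,X)$ or of $(X\otimes I+I\otimes X)\ell_\mu(X,X)$. In the minimal tensor product, this is a product of at most two positive invertible elements. By Lemma \ref{L:Wiener}, the spectrum of $DG_\mu(X)$ lies in $(0,\infty)$. Hence $D\varphi_t(X)=e^{-tDG_\mu(X)}$ tends to zero in norm.

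Let $M,\gamma$ be the constants of Lemma \ref{L:HS} for $\bT$. Choose an integer $q\geq2$ such that $Mq^{-\gamma}\leq\frac12$ and such that $\varphi=\varphi_{\log q}$ has $\|D\varphi(X)\|\leq\frac14$. Then choose $0<\delta<\alpha/4$ with
\begin{equation}\label{E:ball}
\|\varphi(u)-X\|\leq\tfrac12\|u-X\|\qquad\text{whenever }\|u-X\|\leq\delta .
\end{equation}

For $u\in\bT$, let $F_k(u)$ be the result of running \eqref{E:rec}, with the given $\nu_n$ and $r_n$, from the value $u$ at time $q^k$ to time $q^{k+1}$. Thus $u_k=S_{q^k}$ satisfies $u_{k+1}=F_k(u_k)$. Apply Lemma \ref{L:avg} with $U$ the interior of $[\alpha/4,4\beta]$. It shows that $F_k$ is defined for large $k$ and that $\sup_\bT\|F_k-\varphi\|\to0$. Fix $k_0$ such that this supremum is less than $\delta/2$ for all $k\geq k_0$. By \eqref{E:ball}, for $k\geq k_0$,
\begin{equation}\label{E:trap}
\begin{gathered}
\text{if }\|v_k-X\|<\delta\text{ and }v_{j+1}=F_j(v_j)\text{ for }j\geq k,\\
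\text{then }\|v_j-X\|<\delta\text{ for all }j\geq k,\text{ and }v_j\to X.
\end{gathered}
\end{equation}
The maps involved commute with quotient maps, and self-adjoint elements lift without increase of norm. So \eqref{E:trap} holds in every quotient of $\cA$, with the same $\delta$ and $k_0$.

\emph{Step 2: the family of ideals.} Let $\cG$ be the set of ideals $J$ such that $u_k\to X$ modulo $J$. Condition (b) holds because $\cA/(J_1\cap J_2)$ embeds in $\cA/J_1\oplus\cA/J_2$. By \eqref{E:trap}, $J\in\cG$ if and only if $\dist(u_k-X,J)<\delta$ for a single $k\geq k_0$. This gives (a).

\emph{Step 3: removing the compact operators.} To verify (c), we may assume that $\cK\subseteq\cA\subseteq B(\cH)$ and that $u_k\to X$ modulo $\cK$. For some $k\geq k_0$ we can write $u_k=v_k+W_k$, where $\|v_k-X\|<\delta$ and $W_k$ is self-adjoint of finite rank. Define $v_j$ as in \eqref{E:trap} and put $W_j=u_j-v_j$. For $0\leq t\leq1$, both $v_j+tW_j$ and $X+tW_j$ are within $\delta$ of $[\alpha,\beta]$, so they lie in $\bT$.

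The derivative $DG_A(u)$ is the action of an element of $\cA\pt\cA^{\op}$ which is smooth in $(A,u)$, with derivatives bounded on order intervals. We may therefore apply Lemma \ref{L:avg} in $\cA_{\sa}\oplus S^2$ to the variational system
\[
f_A(u,Z)=-\bigl(G_A(u),\,DG_A(u)Z\bigr).
\]
Here the errors are $(r_n,0)$, the initial values satisfy $u\in\bT$ and $\|Z\|_2\leq1$, and the domain is the product of $U$ with a large open ball. By the chain rule we obtain
\[
\sup_{u\in\bT}\|DF_j(u)-D\varphi(u)\|_{S^2\to S^2}\longrightarrow0 .
\]
Gr\"onwall's inequality for the same system shows that $u\mapsto D\varphi(u)$ is Lipschitz from $\bT$ into $B(S^2)$. Now compare
\begin{align*}
W_{j+1}&=\int_0^1DF_j(v_j+tW_j)W_j\,dt,\\
\varphi(X+W_j)-X&=\int_0^1D\varphi(X+tW_j)W_j\,dt .
\end{align*}
The first formula shows inductively that $W_j\in S^2$. Since $v_j\to X$, the two right sides differ by $o(1)\|W_j\|_2$ in $S^2$. Lemma \ref{L:HS} gives
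\[
\|W_{j+1}\|_2\leq\bigl(\tfrac12+o(1)\bigr)\|W_j\|_2 .
\]
Thus $W_j\to0$ and $u_j\to X$, which proves (c).

By Lemma \ref{L:ind}, $u_k\to X$ in the original algebra. For $q^k\leq n\leq q^{k+1}$, Lemma \ref{L:avg} places $S_n$ within $o(1)$ of $\varphi_t(u_k)$ for some $t\in[0,\log q]$. Hence $S_n\to X$.
\end{proof}

The \emph{inductive means} of a sequence $Y_1,Y_2,\dots\in\bP(\cA)$ are defined by
\[
S_1=Y_1,\qquad S_n=S_{n-1}\diamond_{1/n}Y_n .
\]

\begin{corollary}\label{C:LLN}
Let $\cA$ be of type I and $\mu\in\mathcal P(\cA)$.
\begin{itemize}
\item[(i)] \textup{(Gradient flows)} For every $u\in\bP(\cA)$, $\varphi_t(u)$ converges to $\Omega(\mu)$ in norm, exponentially fast.
\item[(ii)] \textup{(No-dice theorem)} If the $Y_n$ lie in an order interval and $\frac1n\sum_{j\leq n}\delta_{Y_j}\to\mu$ weakly, then their inductive means converge to $\Omega(\mu)$ in norm. This includes every periodic sequence.
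\item[(iii)] \textup{(Strong law of large numbers)} If the $Y_n$ are independent with law $\mu$, then their inductive means converge to $\Omega(\mu)$ in norm almost surely.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), apply Theorem \ref{T:conv} to $S_n=\varphi_{\log n}(u)$ with $\nu_n=\mu$, and then use \eqref{E:ball}. For (ii), take the second field and $\nu_n=\delta_{Y_n}$, and use \eqref{E:step} and Lemma \ref{L:order}. Part (iii) follows from (ii) and Varadarajan's theorem \cite[Theorem 11.4.1]{Du}.
\end{proof}

\begin{remark}
The resolvent iterations of \cite[Theorems 4.18 and 5.3]{KMP} have the form \eqref{E:rec} for the first field. In the cyclic case $\nu_n=mw_i\delta_{A_i}$ for $n\equiv i\pmod m$, and in the random case $\nu_n=\delta_{Y_n}$. Hence they too converge when carried out in a type I algebra.
\end{remark}

\section{The Wasserstein equation in algebras not of type I}\label{S:nonI}

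Throughout this section $m\geq3$ and $\omega\in\Delta_m$ are fixed. We write $\bM_k$ for the $k\times k$ matrices and $\cO_2$ for the Cuntz algebra, which is separable and nuclear.

In $B(\cH)$ the following lemma is a consequence of \cite[Theorem 2.6]{Ma}. We need it in a nuclear algebra, so we give a direct construction. The use of sums of idempotents goes back to Pearcy and Topping \cite{PT}.

\begin{lemma}\label{L:Q}
In $\cD=\bM_6(\cO_2)$ there are $\Theta_1,\Theta_2\in\bP(\cD)$ and skew-adjoint $K_1,K_2$ such that $Q=K_1\Theta_1+K_2\Theta_2$ is self-adjoint and $Q\geq4I$.
\end{lemma}

\begin{proof}
Suppose first that $F\in\cD$ is annihilated by a polynomial with simple roots $\lambda_j$. Then $F=\sum\lambda_je_j$ for mutually annihilating idempotents $e_j$ with sum $I$. The element $\Theta=\sum e_j^*e_j$ is positive and invertible, and $\Theta F=\sum\lambda_je_j^*e_j$. If the $\lambda_j$ are real, then $\Theta^{1/2}F\Theta^{-1/2}$ is self-adjoint. If they are purely imaginary, then $F\Theta^{-1}$ is skew-adjoint.

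Let $z_1,z_2$ be the generating isometries of $\cO_2$. The isometries $s_1=z_1$, $s_2=z_2z_1$, $s_3=z_2^2$ satisfy $\sum s_js_j^*=I$. For $\{j,k,l\}=\{1,2,3\}$ with $k<l$, the element $t_j=s_kz_1^*+s_lz_2^*$ is an isometry with $t_jt_j^*=I-s_js_j^*$. Enumerate the six pairs
\[
\bigl(\sqrt3\,s_j^*\pm\sqrt2\,t_j^*,\ \sqrt3\,s_j\mp\sqrt2\,t_j\bigr),\qquad j=1,2,3,
\]
as $(u_k,v_k)$. Then
\[
u_kv_k=I,\qquad\sum_{k=1}^6v_ku_k=2\sum_{j=1}^3(3s_js_j^*-2t_jt_j^*)=-2I .
\]
So $N=[u_kv_l]_{k,l}\in\cD$ satisfies $N^2=-2N$. The matrix $Q_0=I-N$ has zero diagonal, and $(Q_0-I)(Q_0-3I)=0$.

Write $Q_0=F_1+F_2$, where $F_1$ is upper triangular with diagonal entries $k\sqrt{-1}$ and $F_2$ is lower triangular with diagonal entries $-k\sqrt{-1}$, for $k=1,\dots,6$. Each $F_j$ is annihilated by a polynomial with simple imaginary roots. By the first paragraph, a similarity in $\cD$ takes $4Q_0$ to a self-adjoint $Q\geq4I$. It takes each $4F_j$ to an element which, again by the first paragraph, has the form $K_j\Theta_j$.
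\end{proof}

\begin{proposition}\label{P:two}
Some $m$-tuple in $\cO=\bM_{12}(\cO_2)$ has two different means in $\cO$.
\end{proposition}

\begin{proof}
Keep the notation of Lemma \ref{L:Q}, and put $\Theta_3=-\Theta_1-\Theta_2$ and $K_3=0$. For $i=1,2,3$ define
\[
P_i=\Theta_i^{-1}\bigl(\tfrac13Q-I\bigr)\Theta_i^{-1}\in\bP(\cD),\qquad L_i=K_i-\Theta_iP_i .
\]
Then
\begin{equation}\label{E:L}
\sum_{i=1}^3L_i\Theta_i=3I,\qquad L_i+L_i^*+P_i\Theta_i+\Theta_iP_i=0 .
\end{equation}
Let $\varepsilon$ be a real parameter, and introduce unknowns $B_i,E\in\cD$ and $D_i,H,N_i\in\cD_{\sa}$. In $\cO=\bM_2(\cD)$ set
\[
M_i=\begin{bmatrix}N_i&L_i^*\\L_i&I\end{bmatrix},\quad
\Xi_i=\begin{bmatrix}\Theta_i&B_i^*\\B_i&D_i\end{bmatrix},\quad
\Sigma=\begin{bmatrix}I&0\\0&\varepsilon I\end{bmatrix},\quad
\Lambda=\begin{bmatrix}0&E^*\\E&\varepsilon H\end{bmatrix},
\]
and $W_i=M_i\Xi_i$. We shall solve
\begin{equation}\label{E:sys}
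\sum_{i=1}^3\Xi_i=0,\qquad W_i\Sigma+\Sigma W_i^*=\Lambda+\varepsilon^2W_i\Lambda W_i^*\quad(i=1,2,3).
\end{equation}

Divide the $(2,2)$ entries of the last three equations by $\varepsilon$. The resulting system is polynomial in $\varepsilon$, the unknowns and their adjoints. At $\varepsilon=0$ it reads
\begin{gather*}
L_i\Theta_i+B_i=E,\qquad\textstyle\sum_iB_i=0,\\
L_iB_i^*+B_iL_i^*+2D_i=H,\qquad\textstyle\sum_iD_i=0,\\
N_i\Theta_i+\Theta_iN_i+L_i^*B_i+B_i^*L_i=0 .
\end{gather*}
This is a real affine system whose linear part is invertible. Indeed, for any right side the first line determines $B_i$ and $E$, and the second then determines $D_i$ and $H$. The third determines $N_i$, because $\Theta_i$ or $-\Theta_i$ is positive and invertible. By \eqref{E:L}, the solution has
\[
E=I,\qquad B_i=I-L_i\Theta_i,\qquad N_i=P_i+L_i^*L_i .
\]
The corresponding $M_i$ has Schur complement $P_i$, so it is positive and invertible. By the implicit function theorem, \eqref{E:sys} has a solution for small $\varepsilon>0$ which tends to this one as $\varepsilon\to0$.

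For small $\varepsilon>0$ put
\[
T_i^\pm=M_i^{-1}\pm\varepsilon\Xi_i,\qquad X^\pm=\Sigma\mp\varepsilon\Lambda .
\]
The $T_i^\pm$ are positive and invertible. So are $X^\pm$, whose Schur complements are $\varepsilon I+O(\varepsilon^2)$. Also $X^+\neq X^-$, because $E\neq0$. By \eqref{E:sys},
\[
M_i\bigl(T_i^+X^+T_i^+-T_i^-X^-T_i^-\bigr)M_i
=2\varepsilon\bigl(W_i\Sigma+\Sigma W_i^*-\Lambda-\varepsilon^2W_i\Lambda W_i^*\bigr)=0,
\]
and the sums $\sum_iT_i^+$ and $\sum_iT_i^-$ have a common value $\Gamma$.

Replace $T_3^\pm$ by $m-2$ copies of $T_3^\pm/(m-2)$. Then replace $T_i^\pm$ by $w_i^{-1}\Gamma^{-1/2}T_i^\pm\Gamma^{-1/2}$ and $X^\pm$ by $\Gamma^{1/2}X^\pm\Gamma^{1/2}$. Both signs now satisfy \eqref{E:config} with the same $A_i$.
\end{proof}

We next pass to matrices, keeping control of the algebra which they generate.

\begin{proposition}\label{P:matrix}
There are a separable nuclear $C^*$-algebra $\cE$ with
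\[
\bigoplus_n\bM_{k_n}\subseteq\cE\subseteq\prod_n\bM_{k_n},
\]
two tuples $(\bA_n^+)_n,(\bA_n^-)_n\in\bP(\cE)^m$ and a number $\delta>0$ such that
\[
\bA_n^+-\bA_n^-\to0\ \text{ in norm},\qquad\|\Omega(\omega;\bA_n^+)-\Omega(\omega;\bA_n^-)\|\geq\delta\ \text{ for all }n .
\]
\end{proposition}

\begin{proof}
Call a tuple $(X,T_1,\dots,T_m)$ of positive invertible elements a \emph{configuration} if $\sum w_iT_i=I$, and call $(T_iXT_i)_i$ its \emph{data}. By \eqref{E:config}, the first entry of a configuration is a mean of its data. Configurations form a convex set containing $\mathbf 1=(I,\dots,I)$, and unital positive maps preserve them. Proposition \ref{P:two} gives configurations $\xi^\pm$ in $\cO$ with the same data and different first entries.

Consider the unitized cone
\[
\mathcal C=\{f\in C([0,2],\bM_2(\cO)):f(0)\in\mathbb CI\}.
\]
Put $\xi=\xi^+\oplus\xi^-$, and let $U_t$ be the scalar $2\times2$ rotation through the angle $(t-1)\pi/2$. Define configurations $\zeta^\pm$ in $\mathcal C$ by
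\begin{align*}
\zeta^+(t)&=\zeta^-(t)=(1-t)\mathbf 1+t\xi&&(0\leq t\leq1),\\
\zeta^+(t)&=\xi,\qquad\zeta^-(t)=U_t\xi U_t^*&&(1\leq t\leq2).
\end{align*}
The data of $\xi$ have the form $A_i\oplus A_i$, so they commute with $U_t$. Hence $\zeta^+$ and $\zeta^-$ have the same data. Their first entries differ at $t=2$.

The algebra $\mathcal C$ is separable and nuclear, and it is quasidiagonal by Voiculescu's theorem \cite{Vo}; see also \cite[Chapter 7]{BO}. This means that there are unital completely positive maps $\phi_n:\mathcal C\to\bM_{k_n}$ with
\[
\|\phi_n(fg)-\phi_n(f)\phi_n(g)\|\to0,\qquad\|\phi_n(f)\|\to\|f\|\qquad(f,g\in\mathcal C).
\]
Let $\cE=\{(\phi_n(f))_n:f\in\mathcal C\}+\bigoplus_n\bM_{k_n}$. This is an extension of $\mathcal C$ by $\bigoplus_n\bM_{k_n}$, hence a separable nuclear $C^*$-algebra.

Let $\bA_n^\pm$ be the data of the configuration $\phi_n(\zeta^\pm)$. Asymptotic multiplicativity gives $\bA_n^+-\bA_n^-\to0$. The means of $\bA_n^\pm$ are the first entries of $\phi_n(\zeta^\pm)$, and their distance has a positive limit. It remains to discard finitely many $n$.
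\end{proof}

We use the following combination of two known results.

\begin{theorem}[Glimm \cite{Gl}, Kirchberg \cite{Ki}]\label{T:GK}
If $\cA$ is not of type I and $\cE$ is separable and nuclear, then some subalgebra of $\cA$ admits a $*$-homomorphism onto $\cE$.
\end{theorem}

Glimm's theorem is the case where $\cE$ is the CAR algebra; see \cite[Section 6.7]{Pe}. Kirchberg's theorem states that every separable exact $C^*$-algebra is a quotient of a subalgebra of the CAR algebra. If the subalgebra so obtained lacks the unit of $\cA$, we adjoin that unit and send it to the unit of $\cE$.

A mean of elements of a subalgebra need not lie in that subalgebra, so the quotient map cannot be applied to it. The next lemma overcomes this difficulty.

\begin{lemma}[Rigidity]\label{L:rigid}
Let $\cB\subseteq\cM$, and let $\psi:\cM\to\bM_k$ be a unital completely positive map which is multiplicative on $\cB$. If $Y$ is any mean in $\cM$ of $\bA\in\bP(\cB)^m$, then $\psi(Y)=\Omega(\omega;\psi(\bA))$.
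\end{lemma}

\begin{proof}
By Stinespring's theorem, $\psi=V^*\theta(\cdot)V$ for a representation $\theta$ and an isometry $V$ defined on $\mathbb C^k$. For $B\in\cB$ we have $\psi(B^*B)=\psi(B)^*\psi(B)$, and therefore $\theta(B)V=V\psi(B)$.

Put $X=\Omega(\omega;\psi(\bA))$ and $Z=\theta(Y)V-VX$. Let $R_i=\theta(R_{A_i}(s,Y))$ and $R_i'=R_{\psi(A_i)}(s,X)$. Then $Z=R_i^{-1}V-V(R_i')^{-1}$, so $R_iZR_i'=VR_i'-R_iV$. Since $X$ and $Y$ are means, \eqref{E:res} gives
\[
\sum_{i=1}^mw_i\int R_iZR_i'\,d\rho(s)=V-V=0 .
\]
The operator $Z$ has finite rank, so we may take the Hilbert--Schmidt inner product with it:
\[
\sum_{i=1}^mw_i\int\bigl\|R_i^{1/2}Z(R_i')^{1/2}\bigr\|_2^2\,d\rho(s)=0 .
\]
Thus $Z=0$, and $\psi(Y)=V^*\theta(Y)V=X$.
\end{proof}

\begin{theorem}\label{T:Cantor}
Suppose that $\cA$ is not of type I. There are $\delta>0$ and a norm continuous injection $\sigma\mapsto\bA^\sigma$ from the Cantor set $\{+,-\}^{\mathbb N}$ into $\bP(\cA)^m$ with the following property. If $\sigma\neq\tau$, and $Y^\sigma,Y^\tau$ are means of $\bA^\sigma,\bA^\tau$ in any $C^*$-algebra $\cM\supseteq\cA$, then
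\[
\|Y^\sigma-Y^\tau\|\geq\delta .
\]
In particular, a separable subset of $\cM$ contains means for at most countably many of the tuples $\bA^\sigma$.
\end{theorem}

\begin{proof}
Take $\cE$, $\bA_n^\pm$ and $\delta$ from Proposition \ref{P:matrix}. Since $\bA_n^+-\bA_n^-\to0$, the tuple $(\bA_n^{\sigma_n})_n$ belongs to $\bP(\cE)^m$ and depends continuously on $\sigma$. It determines $\sigma$, because $\bA_n^+\neq\bA_n^-$.

By Theorem \ref{T:GK} there is a surjective $*$-homomorphism $\chi:\cB\to\cE$ with $\cB\subseteq\cA$. The Bartle--Graves theorem gives a continuous right inverse $\lambda:\cE_{\sa}\to\cB_{\sa}$ of $\chi$. Apply $\exp\circ\lambda\circ\log$ to each of the $m$ entries of $(\bA_n^{\sigma_n})_n$. This defines a lift $\bA^\sigma\in\bP(\cB)^m$ which is continuous and injective in $\sigma$.

By Arveson's theorem, the $n$th coordinate of $\chi$ extends to a unital completely positive map $\psi_n:\cM\to\bM_{k_n}$. Choose $n$ with $\sigma_n\neq\tau_n$. Lemma \ref{L:rigid} gives
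\[
\|Y^\sigma-Y^\tau\|\geq\|\psi_n(Y^\sigma)-\psi_n(Y^\tau)\|=\|\Omega(\omega;\bA_n^+)-\Omega(\omega;\bA_n^-)\|\geq\delta .\qedhere
\]
\end{proof}

\section{Properties of the Wasserstein mean equivalent to type I}

We now combine the two halves. Here $C^*(\bA)$ denotes the subalgebra generated by $\bA$, and Borel sets refer to the norm topology.

\begin{theorem}\label{T:main}
Let $\cA$ be a unital $C^*$-algebra, and fix $m\geq3$ and $\omega\in\Delta_m$. For $\bA\in\bP(\cA)^m$ write $\mu=\sum_iw_i\delta_{A_i}$. The following are equivalent.
\begin{itemize}
\item[(1)] $\cA$ is of type I.
\item[(2)] Every $\bA\in\bP(\cA)^m$ has a mean in $C^*(\bA)$.
\item[(3)] Some Borel map $\bP(\cA)^m\to\bP(\cA)$ assigns to every tuple one of its means.
\item[(4)] Every $\bA\in\bP(\cA)^m$ has at most one mean in $\cA^{**}$.
\item[(5)] For every $\bA\in\bP(\cA)^m$, the solution of $u'=-\Phi_\mu(u)$ with $u(0)=I$ converges in norm.
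\item[(6)] For every $\bA\in\bP(\cA)^m$, the inductive means of an independent sample from $\mu$ converge in norm almost surely.
\end{itemize}
If $\cA$ is separable, these are also equivalent to:
\begin{itemize}
\item[(7)] Every $\bA\in\bP(\cA)^m$ has a mean in $\cA$.
\end{itemize}
\end{theorem}

\begin{proof}
Subalgebras of type I algebras are of type I. So (1) implies all the other statements, by Theorem \ref{T:exist} and Corollary \ref{C:LLN}.

Each of (5) and (6) implies (2). Indeed, the trajectory and the inductive means stay in an order interval of $C^*(\bA)$, and the limit of a convergent trajectory is a zero of $\Phi_\mu$. For (6), choose a sample path along which the empirical measures converge to $\mu$ and $S_n\to S$. Let $0\leq t\leq\log2$, and apply Lemma \ref{L:avg} to the second field with $q=2$ and $n=\lfloor Ne^t\rfloor$. As $N\to\infty$ it gives $\varphi_t(S)=S$. So $G_\mu(S)=0$, and $S$ is a mean.

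Now suppose that $\cA$ is not of type I, and take the family of Theorem \ref{T:Cantor}. Being compact, it is contained in a separable subalgebra of $\cA$. Hence all but countably many $\bA^\sigma$ have no mean in $C^*(\bA^\sigma)$, and (2) fails. If $\cA$ is separable, (7) fails for the same reason.

A map as in (3) would give an injective Borel map $\sigma\mapsto Y^\sigma$ with $\delta$-separated range. Every subset of this range is closed. So every subset of the Cantor set would be Borel, which is false.

Finally, Theorem \ref{T:GK} gives a surjection $\chi:\cB\to\cO$ with $\cB\subseteq\cA$. Let $\xi^\pm$ be the configurations in $\cO$ from the proof of Proposition \ref{P:matrix}. Lift the entries of $\xi^+$ to elements $X,T_i\in\bP(\cB)$. Replacing $T_i$ by $\Gamma^{-1/2}T_i\Gamma^{-1/2}$, where $\Gamma=\sum w_iT_i$, we obtain a configuration in $\cB$ which lifts $\xi^+$. View it in
\[
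\cB^{**}\cong\cO^{**}\oplus(\ker\chi)^{**},
\]
which is a subalgebra of $\cA^{**}$. Changing its first summand from $\xi^+$ to $\xi^-$ preserves the data and changes the mean. So (4) fails.
\end{proof}

A pointwise limit of continuous maps between metric spaces is Borel. Thus, if $\cA$ is not of type I, no sequence of norm continuous maps $\bP(\cA)^m\to\cA$ converges to a mean at every tuple. The failure of (5) and (6) therefore cannot be repaired by choosing another iteration with continuous steps.

We close with some concrete cases.

\begin{corollary}
In each of the following cases, $\bA\in\bP(B(\cH))^m$ has exactly one mean in $B(\cH)$, and the conclusions of Corollary \ref{C:LLN} hold in the algebra $C^*(\bA)+\cK$.
\begin{itemize}
\item[(i)] The commutators $A_iA_j-A_jA_i$ are compact. The mean is then a compact perturbation of $\bigl(\sum_iw_iA_i^{1/2}\bigr)^2$.
\item[(ii)] The $A_i$ are block Toeplitz operators with continuous symbols $f_i$ from the unit circle to $\bP(\bM_d)$. The mean is then a compact perturbation of the Toeplitz operator with symbol $z\mapsto\Omega(\omega;f_1(z),\dots,f_m(z))$.
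\end{itemize}
\end{corollary}

\begin{proof}
The quotient of $C^*(\bA)+\cK$ by $\cK$ is commutative in case (i), and is an algebra of continuous $\bM_d$-valued functions in case (ii). So $C^*(\bA)+\cK$ is of type I. The formulas follow from uniqueness in the quotient.
\end{proof}

\begin{corollary}
Fix $\omega\in\Delta_3$.
\begin{itemize}
\item[(i)] Every separable simple infinite-dimensional unital $C^*$-algebra contains a triple of positive invertible elements with no mean in the algebra.
\item[(ii)] For a countable group $\Gamma$, every triple in $\bP(C_r^*(\Gamma))$ has a mean in $C_r^*(\Gamma)$ if and only if $\Gamma$ has an abelian subgroup of finite index.
\end{itemize}
\end{corollary}

\begin{proof}
A simple unital algebra of type I is a matrix algebra, which gives (i). By Thoma's theorem \cite{Th}, the condition on $\Gamma$ in (ii) holds exactly when $C^*(\Gamma)$ is of type I. In that case its quotient $C_r^*(\Gamma)$ is of type I. Conversely, if $C_r^*(\Gamma)$ is of type I, then it is nuclear, so $\Gamma$ is amenable and $C_r^*(\Gamma)=C^*(\Gamma)$ \cite[Section 2.6]{BO}.
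\end{proof}

\begin{remark}
Separability cannot be dropped from (7). Let $\cM$ be a von Neumann algebra with a faithful normal tracial state. Its order intervals are complete in the $L^2$-norm of the trace, and the bounds of Lemma \ref{L:ell} hold on $L^2(\cM)$ with the same proof. So $X\mapsto X-C^{-1}\Phi_\mu(X)$ is a strict contraction of $[a,b]$, and every tuple has exactly one mean in $\cM$.

For example, every tuple in the CAR algebra has a mean in the hyperfinite $\mathrm{II}_1$ factor. By Corollary \ref{C:open}, this mean lies in the CAR algebra for a dense open set of tuples. By Theorem \ref{T:Cantor}, it lies outside the CAR algebra for continuum many tuples.
\end{remark}

\end{document}
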